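# Optimal Stability–Risk Trade-offs for One-Shot Federated Model Editing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-shot federated model must be edited when clients join or withdraw. Tao et al. recently proposed F-SOSA, which supports exact editing and changes the model on only an $O(\rho)$ fraction of requests. However, their generalization bound does not decrease with the amount of data. We determine the optimal generalization error at stability level $\rho$. To this end, we propose C-SOSA, a one-shot algorithm for two-layer ReLU networks that corrects a subsampled Fisher fusion with clipped gradients from the remaining clients. Its edits are exact under arbitrary changes in population size. With $M$ arbitrarily heterogeneous clients, its expected excess risk is $O(1/(\rho M))$ for noiseless labels and $O(M^{-1/2}+(\rho M)^{-2/3})$ for noisy labels. In high input dimension, no $\rho$-stable algorithm does better, however many rounds it uses. When each client holds $h$ independent batches of data, the cost of stability under noise becomes $\min\{(\rho Mh)^{-1/2},(\rho M\sqrt h)^{-2/3}\}$, up to a factor $\log^{1/3}(e/\rho)$.

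## I. Introduction

One-shot federated learning (FL) trains a model in a single exchange between clients and a coordinator. This suits edge systems whose devices stay connected only briefly. When the client set later changes, *exact editing* restores the distribution that retraining would have produced. If the learner is $\rho$-stable in total variation (TV), the deployed model can be kept on all but a $\rho$ fraction of requests.

Tao et al. [1] obtain stability by fusing a random $\rho$ fraction of the $M$ clients. For a two-layer ReLU network and $N$ samples in total, their Theorem 3 bounds the population risk, with probability $1-\delta$, by

$$
O\left(\frac1\rho\sqrt{\frac{\mathbf y^\top(\mathbf H^\infty)^{-1}\mathbf y}{\lambda_0}}+\sqrt{\frac{\log(1/\delta)}{N}}+\sqrt{\frac{\log(1/\delta)}{M}}\right).\tag{1}
$$

Here $\mathbf y$ is the label vector, $\mathbf H^\infty$ is the Gram matrix of the neural tangent kernel (NTK), and $\lambda_0=\lambda_{\min}(\mathbf H^\infty)$. Their Theorem 4 gives exact editing with $O(\rho R)$ expected recomputations over $R$ requests, provided the population stays within a factor of two of its initial size.

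However, (1) does not show that the model learns. The diagonal entries of $\mathbf H^\infty$ equal $1/2$, so $\lambda_0\le1/2$ and $\lambda_{\max}(\mathbf H^\infty)\le N/2$. The first term of (1) is therefore at least $2/\rho$ times the root mean square label, for every sample size. This raises the following question:

> *What is the smallest population risk compatible with changing the model on only a $\rho$ fraction of requests, and can one round of communication attain it?*

Let $B$ bound the NTK norm of a reference predictor, and let $\nu$ bound its residuals. Suppose each client holds $h$ independent sessions of data. The model of [1] is the case $h=1$. Define $\kappa=\min\{h,\log(e/\rho)\}$ and

$$
\Psi(u)=\frac{B^2}{\rho Mh}+\frac{B\nu}{\sqrt{Mh}}+\min\left\{\frac{B\nu}{\sqrt{\rho Mh}},\ \Big(\frac{uB^4\nu^2}{\rho^2M^2h}\Big)^{1/3}\right\}.\tag{2}
$$

Our contributions are the following.

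1. We design a $\rho$-TV-stable one-shot algorithm, C-SOSA, with expected excess risk $O(\Psi(\kappa))$ (Theorems 1 and 2). The bound vanishes as $\rho M\to\infty$. It needs neither separated inputs nor $\lambda_0>0$, and width $O(\rho Mh)$ suffices.
2. We give an exact editing procedure that changes the model with probability at most $\rho$ per request, with no restriction on how the population size evolves (Theorem 3).
3. We prove the lower bound $\Omega(\min\{B^2,\Psi(1/\kappa)\})$ for every $\rho$-TV-stable algorithm (Theorem 4). In the model of [1] we have $\kappa=1$, so the bounds match up to universal constants in all of $M,\rho,B,\nu$ whenever $\Psi(1)\le B^2$. For general $h$ they differ by a factor $O(\kappa^{2/3})$.
4. We show that subsampling alone, as in F-SOSA, can be polynomially worse than the optimum (Corollary 2).

## II. Related Work

Three lines of research are closest to ours.

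**One-shot and editable FL.** F-SOSA [1] combines the Fisher-weighted fusion of FedFisher [2] with the stable sampling approach of [3]. The generalization bound of [2] also contains a term that does not vanish. Quan et al. [4] edit a ridge model exactly through additive sufficient statistics. Their algorithm is deterministic, so the model generally changes after every request.

**Stability-based unlearning.** Ullah et al. [5] introduced the use of TV stability and reflection couplings for exact unlearning. The strongest comparable upper bound we know is due to Ullah and Arora [6]. For smooth Lipschitz generalized linear models, their sequential algorithm has excess risk $\tilde O(N^{-1/2}+(\rho N)^{-2/3})$ under single-sample edits. Treating a client as a group of $h$ independent samples gives $\tilde O((Mh)^{-1/2}+(\rho M)^{-2/3})$. For the squared loss, our bound removes the hidden logarithms, reduces the second term by a factor of at least $(h/\kappa)^{1/3}$, improves as the noise decreases, and uses one round. Regehr et al. [7] study minimax rates for approximate unlearning, without limiting how often the model changes.

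**Private regression.** TV stability is $(0,\rho)$-differential privacy. The exponent $2/3$ is already known under sample-level privacy: Arora et al. [8] prove upper and lower bounds, and Lee et al. [9] give an upper bound based on perturbed sufficient statistics. The gain from several samples per user was identified by Levy et al. [10]. Standard fingerprinting lower bounds [11], [12] require an additive privacy parameter $O(1/M)$, whereas we have $\rho\gg1/M$. Lemma 5 handles this regime.

**Summary.** To our knowledge, earlier work does not determine the client-level trade-off jointly in $M$, $h$, $\rho$, $B$ and $\nu$, nor attain it with a one-shot editable algorithm. The techniques we borrow are credited where they are used.

## III. Preliminaries

### A. System Model

As in [1], a trusted coordinator serves a changing set $\mathcal M$ of $M$ clients. Active clients can resend their contributions, and a departing client can attach its contribution to its request. Requests are independent of the data and of the algorithm's randomness.

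### B. Federated Learning

Let $\mathcal T$ be a distribution over data distributions. A *session* draws $D\sim\mathcal T$ and then $n/h$ i.i.d. samples from $D$. Client $i$ holds $h$ sessions, giving samples $(x_{ij},y_{ij})_{j\le n}$ in $\mathbb R^p\times\mathbb R$. All sessions are independent. The case $h=1$ is the two-level model of [1], with unrestricted heterogeneity. The case $h=n$ is i.i.d. data.

The population risk is
$$L(f)=\tfrac12\,\mathbb E_{D\sim\mathcal T}\,\mathbb E_{(x,y)\sim D}(f(x)-y)^2.$$

The NTK space $\mathcal H$ consists of the functions
$$f(x)=\mathbb E_{z\sim\mathcal N(0,I_p)}\big[\psi(z)^\top x\,\mathbf 1\{z^\top x\ge0\}\big],$$
and $\|f\|_{\mathcal H}^2$ is the minimum of $\mathbb E\|\psi(z)\|^2$ over such representations.

**Assumption 1.** There is $f^\circ$ with $\|f^\circ\|_{\mathcal H}\le B$ such that $\|x\|=1$ and $|y-f^\circ(x)|\le\nu$ almost surely.

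The function $f^\circ$ need not be the regression function. Under the normalization $|y|\le C$ of [1], every $f^\circ$ of norm at most $B$ qualifies with $\nu=B+C$. If $\nu=0$, then $B^2$ bounds the quantity $\mathbf y^\top(\mathbf H^\infty)^{-1}\mathbf y$ in (1). We write $v=\nu^2/h$.

We use the network of [1] with width $2m$ and balanced output signs:
$$f(W,x)=\frac1{\sqrt{2m}}\sum_{r=1}^m\big[(w_r^\top x)_+-(w_{m+r}^\top x)_+\big].$$

### C. Model Editing and TV Stability

**Definition 1 (Exact editing [1]).** An editing procedure is exact if the model and stored state after an edit have the same joint law as after training on the new client set.

**Definition 2 (TV stability [1], [5]).** An algorithm is $\rho$-TV-stable if, for all client data, adding or removing one client changes the law of its model by at most $\rho$ in total variation.

## IV. Our Method

### A. TV-Stable One-Shot Federated Learning: C-SOSA

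The coordinator draws $z_1,\dots,z_m\sim\mathcal N(0,I_p)$. These define the tangent features
$$\phi(x)=m^{-1/2}\big(x\,\mathbf 1\{z_r^\top x\ge0\}\big)_{r\le m}\in\mathbb R^d,\qquad d=mp,$$
which satisfy $\|\phi(x)\|\le1$. Write $\phi_{ij}=\phi(x_{ij})$. A client's contribution consists of its Fisher matrix and negative gradient at initialization:
$$F_i=\frac1n\sum_j\phi_{ij}\phi_{ij}^\top,\qquad b_i=\frac1n\sum_jy_{ij}\phi_{ij}.$$
A bar with a subscript denotes an average over a group of clients.

Subsampling discards most of the data. To recover it, we fit a pilot model on one small group and evaluate the other clients' gradients at the pilot. The clipped parts of these gradients are averaged over a large group and stabilized by Gaussian noise. The curvature and the clipping remainders are estimated from a second small group, so clipping introduces no bias.

This design combines gradient-corrected surrogate losses [13], dimension-free output perturbation [8], [14], and the clipped-plus-remainder decomposition that Kamath et al. [15] use for unbiased private mean estimation.

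The parameters must follow the population size while changing rarely. We use random rounding, as in history-independent data structures [16]. For $U\sim\mathrm{Unif}[0,1)$, set
$$\hat M=2^{\lfloor\log_2M+U\rfloor-U}\in(M/2,M],\qquad P=\lfloor\rho\hat M/8\rfloor,$$
with $P=0$ if $M=0$. For $P\ge1$ and a sufficiently large universal constant $c_0\ge20$, set
$$
\lambda_1=\frac{c_0}{Ph}+\frac1B\sqrt{\frac vP},\qquad
\lambda_2=\frac{c_0}P+\frac1B\sqrt{\frac v{\hat M}}+\Big(\frac{\kappa v}{B^2P^2}\Big)^{1/3},
$$
$$
\lambda=\min\{\lambda_1,\lambda_2\},\qquad\tau=3\sqrt{\kappa v},\qquad s=\frac{3\tau}{\lambda\rho\hat M}.
$$
The algorithm is in *plain mode* if $\lambda_1\le\lambda_2$, and in *corrected mode* otherwise. Corrected mode implies $v>0$, and hence $s>0$.

Finally, a large paired initialization keeps the network close to its linearization, as in lazy training [17]. Its scale is
$$\sigma=\frac{mZ^3(Z^2+\lambda B^2)}{(\lambda B^2)^2},\qquad Z=B+\nu+\frac{B+\nu+2\tau}{\lambda}+2s.$$

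> **Algorithm 1: C-SOSA (Corrected Subsample One-Shot Averaging)**
>
> **Input:** $\rho,B,\nu,h,m$.
>
> 1. Draw $z$, $U$, and an independent uniform tag for each client. If $P=0$, output the zero network.
> 2. Let $\mathcal P$ be the $P$ clients with the smallest tags, $\mathcal Q$ the next $P$, and $\mathcal R$ the rest.
> 3. Broadcast $z$. Collect $(F_i,b_i)$ from $\mathcal P$ in plain mode, and from all clients in corrected mode.
> 4. Compute the pilot $\theta_0=(\bar F_{\mathcal P}+\lambda I)^{-1}\bar b_{\mathcal P}$.
> 5. In plain mode, set $\Theta=\hat\theta=\theta_0$.
> 6. In corrected mode, let $g_i=b_i-F_i\theta_0$, and let $c_i$ be its projection onto the ball of radius $\tau$. Draw $\xi\sim\mathcal N(0,I_d)$ and set
> $$\hat\theta=(\bar F_{\mathcal Q}+\lambda I)^{-1}(\bar b_{\mathcal Q}-\bar c_{\mathcal Q}+\bar c_{\mathcal R}),\qquad\Theta=\hat\theta+s\xi.$$
> 7. Output $W$ with $w_r=\sigma z_r+\Theta_r/\sqrt2$ and $w_{m+r}=\sigma z_r-\Theta_r/\sqrt2$, where $\Theta_r$ is the $r$-th block of $\Theta$.

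The state consists of $z$, $U$, the active clients' tags, $\theta_0$, $\hat\theta$ and $\Theta$. In corrected mode it also contains $(\bar F_{\mathcal Q}+\lambda I)^{-1}$, $\bar b_{\mathcal Q}-\bar c_{\mathcal Q}$ and $\sum_{i\in\mathcal R}c_i$. Individual contributions are discarded. We call $(\hat M,\mathcal P,\mathcal Q)$ the *configuration*, and take it to be empty when $P=0$.

### B. Efficient Editing Algorithm: C-SOSA-E

One procedure handles both unlearning and incremental learning. Its last step is the reflection coupling used in [5], [6].

> **Algorithm 2: C-SOSA-E**
>
> 1. Delete the departing client's tag, or draw a tag for the arriving client.
> 2. If the configuration changes, rerun Algorithm 1 with the current $z$, $U$ and tags, using fresh noise. Then stop.
> 3. If $P=0$ or the mode is plain, stop.
> 4. Obtain the affected client's contribution, update $\sum_{i\in\mathcal R}c_i$, and compute the new center $\hat\theta'$.
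> 5. Let $q,q'$ be the densities of $\mathcal N(\hat\theta,s^2I)$ and $\mathcal N(\hat\theta',s^2I)$. Keep $\Theta$ with probability $\min\{1,q'(\Theta)/q(\Theta)\}$. Otherwise, reflect $\Theta$ in the perpendicular bisector of $\hat\theta$ and $\hat\theta'$, and update $W$. In both cases, replace $\hat\theta$ by $\hat\theta'$.

## V. Theoretical Results

Auxiliary lemmas are proved in the Appendix. All implicit constants are universal, and those hidden by $\lesssim$ do not depend on $c_0$.

### A. Stability of C-SOSA

**Theorem 1.** For every $\rho\in(0,1]$, C-SOSA is $\rho$-TV-stable at every population size.

*Proof.* Consider neighboring client sets of sizes $M$ and $M-1$. Use the same $z$, $U$ and tags in both runs. If $\rho M<8$, both output zero, so assume $\rho M\ge8$.

The two values of $\hat M$ differ with probability at most $\log_2\frac M{M-1}\le2/M\le\rho/4$. The extra client lies in $\mathcal P\cup\mathcal Q$ with probability $\mathbb E[2P/M]\le\rho/4$. Hence the configurations differ with probability at most $\rho/2$.

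Suppose they agree. Outside corrected mode, the outputs coincide. In corrected mode, the pilot is unchanged and only $\bar c_{\mathcal R}$ moves. The larger set has $|\mathcal R|\ge3M/4$, so
$$\|\hat\theta-\hat\theta'\|\le\frac{2\tau}{\lambda|\mathcal R|}\le\frac{8\tau}{3\lambda\hat M}\le\rho s.$$
The two Gaussian laws are therefore within TV distance $\|\hat\theta-\hat\theta'\|/(s\sqrt{2\pi})\le\rho/2$. Adding the two contributions proves the claim. ∎

### B. Learning Utility of C-SOSA

For a vector $\theta$, write $L(\theta)$ for the risk of $x\mapsto\theta^\top\phi(x)$. We first transfer $f^\circ$ to finite width.

**Lemma 1.** There is $\theta^\circ=\theta^\circ(z)$ such that $G_0=\mathbb E_x(f^\circ(x)-\theta^{\circ\top}\phi(x))^2+\lambda\|\theta^\circ\|^2$ satisfies
$$\mathbb E_zG_0\le B^2(\lambda+1/m),\qquad\mathbb E_z\big[L(\theta^\circ)+\tfrac\lambda2\|\theta^\circ\|^2\big]=L(f^\circ)+\tfrac12\mathbb E_zG_0.$$

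The next lemma controls both fusion steps. Its proof uses exchangeability, in the spirit of [18]. For a random vector, let $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

**Lemma 2.** Let $(F_l,b_l)_{l\le K}$ be i.i.d., with $0\preceq F_l\preceq I$ and mean $(\Sigma,b)$. Put $\|u\|_\lambda^2=u^\top(\Sigma+\lambda I)u$ and $w=(\Sigma+\lambda I)^{-1}b$. If $\lambda K\ge1$, then
$$\mathbb E\big\|(\bar F+\lambda I)^{-1}\bar b-w\big\|_\lambda^2\le\frac{5\operatorname{Var}(b_1-F_1w)}{\lambda K}.$$

We also need bounds on the clipping remainder and the linearization error.

**Lemma 3.** Let $\varepsilon$ be the centered average of $h$ i.i.d. vectors of norm at most $\nu$. Then $\mathbb E\|\varepsilon\|^2\le v$ and $\mathbb E(\|\varepsilon\|-\tau)_+^2\le\rho v$.

**Lemma 4.** Under Assumption 1, conditionally on $U$, we have $\mathbb EL(f(W,\cdot))\le\mathbb EL(\Theta)+2\lambda B^2$.

These lemmas yield the main upper bound.

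**Theorem 2 (Generalization Error).** Under Assumption 1, if $\rho M\ge32c_0$, then the output of C-SOSA satisfies
$$\mathbb E\,L(f(W,\cdot))-L(f^\circ)\le O(\Psi(\kappa))+\frac{B^2}m.$$
In particular, the right side is $O(\Psi(\kappa))$ when $m\ge\rho Mh$.

*Proof.* Fix $U$ and the tags. Then $c_0\le\rho M/32\le P\le\rho M/8$.

**Step 1: the size of $\lambda$.** If the minimum in $\Psi(\kappa)$ is attained by its first argument, then $\lambda_1B^2=O(\Psi(\kappa))$. Otherwise, comparing the two arguments gives $v\rho M\ge\kappa^2B^2\ge B^2$. The second argument is then at least $B^2/(\rho M)$, so $\lambda_2B^2=O(\Psi(\kappa))$. In both cases,
$$\lambda B^2=O(\Psi(\kappa)).\tag{3}$$

**Step 2: the pilot.** Condition also on $z$. Define
$$\Sigma=\mathbb E\phi\phi^\top,\qquad b=\mathbb Ey\phi,\qquad\theta_\lambda=(\Sigma+\lambda I)^{-1}b,\qquad\Lambda=\lambda P.$$
Let $\Delta=\|\theta^\circ-\theta_\lambda\|_\lambda^2$ and $G=G_0+\Delta$. The triangle inequality gives
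$$\mathbb E_x(f^\circ-\theta_\lambda^\top\phi)^2\le2G,\qquad\lambda\|\theta_\lambda\|^2\le2G.\tag{4}$$
We will show that, in both modes,
$$\mathbb E\|\hat\theta-\theta_\lambda\|_\lambda^2\le G+O(\lambda B^2).\tag{5}$$

Both modes have $\lambda Ph\ge c_0\ge20$. Apply Lemma 2 to the $Ph$ sessions of $\mathcal P$. By Jensen's inequality and (4), the variance in that lemma is at most $\mathbb E(y-\theta_\lambda^\top\phi)^2\le2\nu^2+4G$. Hence
$$\mathbb E\|\theta_0-\theta_\lambda\|_\lambda^2\le\frac{10v}\Lambda+G.\tag{6}$$
In plain mode $v/\Lambda\le\lambda B^2$, which proves (5). Steps 3 and 4 treat corrected mode, where $\Lambda\ge c_0$.

**Step 3: gradients at the pilot.** Let $\mu=\mathbb E[(y-f^\circ(x))\phi(x)]$. For $i\notin\mathcal P$, write $g_i=\varepsilon_i+\eta_i$, where
$$\varepsilon_i=\frac1n\sum_j(y_{ij}-f^\circ(x_{ij}))\phi_{ij}-\mu,\qquad\eta_i=\mu+\frac1n\sum_j(f^\circ(x_{ij})-\theta_0^\top\phi_{ij})\phi_{ij}.$$
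The definition of $\theta_\lambda$ gives $\mu=\lambda\theta_\lambda-\mathbb E[(f^\circ-\theta_\lambda^\top\phi)\phi]$. By (4), $\|\mu\|^2\lesssim(1+\lambda)G$. Client $i$ is independent of $\theta_0$, so Jensen's inequality, (4) and (6) yield
$$\mathbb E\|\eta_i\|^2\lesssim\Xi:=(1+\lambda)G+v/\Lambda.$$
We have $\|c_i\|\le\|g_i\|$ and $\|g_i-c_i\|\le(\|\varepsilon_i\|-\tau)_++\|\eta_i\|$. Lemma 3 therefore gives
$$\mathbb E\|c_i\|^2\lesssim v+\Xi,\qquad\mathbb E\|g_i-c_i\|^2\lesssim\rho v+\Xi.\tag{7}$$

**Step 4: the correction.** Put $\zeta=\bar c_{\mathcal R}-\mathbb E[c_i\mid\theta_0]$ and $\tilde\theta=\theta_\lambda+(\Sigma+\lambda I)^{-1}\zeta$. Given $\theta_0$, the vectors $c_i$ with $i\notin\mathcal P$ are i.i.d. Thus
$$\mathbb E\|\tilde\theta-\theta_\lambda\|_\lambda^2\le\frac{\mathbb E\|\zeta\|^2}\lambda\lesssim\frac{v+\Xi}{\lambda M}.\tag{8}$$

Now condition on the data of $\mathcal P\cup\mathcal R$. The pairs $(F_i,\,b_i-c_i+\bar c_{\mathcal R})$, $i\in\mathcal Q$, are i.i.d. with mean $(\Sigma,b+\zeta)$. Lemma 2 applies to them with $w=\tilde\theta$. The term $\bar c_{\mathcal R}$ is now constant and $F_i^2\preceq F_i$, so the conditional variance is at most
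$$\mathbb E\|g_i-c_i+F_i(\theta_0-\tilde\theta)\|^2\le2\,\mathbb E\|g_i-c_i\|^2+2\|\theta_0-\tilde\theta\|_\lambda^2.$$
Removing this conditioning and using (6)–(8), we obtain
$$\mathbb E\|\hat\theta-\tilde\theta\|_\lambda^2\lesssim\frac1\Lambda\Big(\rho v+\Xi+\frac{v+\Xi}{\lambda M}\Big).$$
Combine this with (8), using $1\le\Lambda\le\lambda M$ and $\rho/\Lambda\le32/(\lambda M)$:
$$\mathbb E\|\hat\theta-\theta_\lambda\|_\lambda^2\lesssim\frac v{\lambda M}+\frac v{\Lambda^2}+\frac{1+\lambda}\Lambda\,G.$$
The first two terms are at most $\lambda B^2$ by the definition of $\lambda_2$. Also $(1+\lambda)/\Lambda=1/\Lambda+1/P\le2/c_0$. Taking $c_0$ large enough proves (5).

**Step 5: the risk.** The function $J(\theta)=L(\theta)+\frac\lambda2\|\theta\|^2$ satisfies $J(\theta)=J(\theta_\lambda)+\frac12\|\theta-\theta_\lambda\|_\lambda^2$. By (5),
$$\mathbb EL(\hat\theta)\le J(\theta^\circ)-\frac\Delta2+\frac G2+O(\lambda B^2)=J(\theta^\circ)+\frac{G_0}2+O(\lambda B^2).$$
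Averaging over $z$ with Lemma 1 gives $\mathbb EL(\hat\theta)\le L(f^\circ)+B^2/m+O(\lambda B^2)$.

In corrected mode, the noise adds $\frac12s^2\operatorname{tr}\Sigma\lesssim\kappa v/\Lambda^2\le\lambda B^2$, since $\operatorname{tr}\Sigma\le1$. Lemma 4 and (3) complete the proof. ∎

**Corollary 1.** In the model of [1], let $m\ge\rho M\ge32c_0$. If $\nu=0$, then with probability at least $1-\delta$,
$$L(f(W,\cdot))=O\Big(\frac{B^2}{\delta\rho M}\Big).$$
If $B,\nu=O(1)$, the expected excess risk is $O(M^{-1/2}+(\rho M)^{-2/3})$.

*Proof.* Set $h=1$ in Theorem 2. For the first claim, $L(f^\circ)=0$ and Markov's inequality applies. ∎

### C. Exactness and Efficiency of Model Editing

**Theorem 3.** C-SOSA-E is exact along every sequence of additions and removals. Each request changes the model with probability at most $\rho$, so $R$ requests cause at most $\rho R$ changes in expectation. The expected cost of a request is $O(1+\rho\cdot\text{Training Time})$, with training time measured at the current population.

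*Proof.* After an edit, the active tags are i.i.d. uniform and independent of $(z,U)$, as in retraining. Condition on $z$, $U$ and all old and new tags. Every stored quantity other than $\Theta$ is a deterministic function of $z$, $U$, and the active tags and data. Algorithm 2 assigns each its retraining value.

It remains to check $\Theta$. A rerun produces the correct law, and so does Step 3. In Step 5, the retained mass has density $\min\{q,q'\}$ and the rejected mass has density $(q-q')_+$. Reflection exchanges $q$ and $q'$, so the resulting density is
$$\min\{q,q'\}+(q'-q)_+=q'.$$
In every case, the conditional law of the new state is the retraining law and does not involve a deleted tag. Exactness follows, and extends to sequences by induction.

By the proof of Theorem 1, a rerun and a reflection each have probability at most $\rho/2$. Testing the configuration takes $O(1)$ time, using $M$ and the largest tag in $\mathcal Q$. Steps 4 and 5 need one client contribution and $O(d^2)$ coordinator operations. Training in corrected mode incurs this cost for each of the $M$ clients, and $1/M\le\rho/8$ whenever $P\ge1$. This gives the cost bound. ∎

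By exactness, Theorem 2 applies after every request, with $M$ equal to the current population.

### D. Optimality of the Trade-off

We now allow any algorithm that outputs any predictor after any number of rounds. We use stability only for deletions from a set of size $M$. By the coupling inequality, the results cover every exact editing scheme that changes its model with probability at most $\rho$ upon a deletion.

The key lemma says that a stable output correlates with the data little more than the best subset of about $\rho M$ clients does.

**Lemma 5.** Let the clients' data be independent, and let $X_i\in\mathbb R^k$ be a centered function of client $i$'s data. Suppose that, for all $a\in[-1,1]^k$ and $\beta>0$,
$$|\langle a,X_i\rangle|\le2h,\qquad\mathbb Ee^{\beta\langle a,X_i\rangle}\le e^{h\beta^2/2}.$$
If $\hat a\in[-1,1]^k$ is the output of a $\rho$-TV-stable algorithm, then
$$\mathbb E\Big\langle\hat a,\sum_iX_i\Big\rangle\le\Gamma:=\min\Big\{\sqrt{2hMk},\ 4\sqrt{h\rho M(k+\kappa\rho M)}\Big\}.$$

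**Theorem 4 (Lower Bound).** Let $\rho M\ge1$ and $p\ge41\rho Mh$. For every $\rho$-TV-stable algorithm with output $\hat f$, there are $\mathcal T$ and $f^\circ$ satisfying Assumption 1 such that
$$\mathbb EL(\hat f)-L(f^\circ)=\Omega\big(\min\{B^2,\Psi(1/\kappa)\}\big).$$

*Proof.* Write $\Psi(1/\kappa)=Q_0+Q_1+\min\{Q_2,Q_3\}$, with the terms in the order of (2). Put $Q=\max\{Q_1,\min\{Q_2,Q_3\}\}$. It suffices to prove a lower bound of order $Q_0$ and, when $Q>Q_0$, one of order $\min\{B^2,Q\}$.

In both constructions, $\mathcal T$ is supported on point masses. Each session thus repeats one sample $(e_S,y)$, where $S$ is uniform on $[k]$ and $e_1,\dots,e_k$ are coordinate vectors. Given numbers $\mu_1,\dots,\mu_k$, the choice $\psi(z)=2\sum_j\mu_je_j\mathbf 1\{z^\top e_j\ge0\}$ defines $f^\circ$ with
$$f^\circ(e_j)=\mu_j,\qquad\|f^\circ\|_{\mathcal H}^2\le2\sum_j\mu_j^2.$$
We take $\mathbb E[y\mid S=j]=\mu_j$. The excess risk is then $\frac1{2k}\sum_j(\hat f(e_j)-\mu_j)^2$.

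**Case 1 (noiseless labels).** This is a coupling form of Assouad's method, as in [19]. Let $k=\lceil4\rho Mh\rceil$ and $y=\mu_S$, where $\mu_j=\pm B/\sqrt{2k}$ with independent uniform signs.

With the inputs held fixed, flipping $\mu_j$ alters at most $Mh/k$ clients in expectation. Replacing one client moves the output law by at most $2\rho$. The two output laws are therefore within TV distance $2\rho Mh/k\le1/2$. Hence $\hat f(e_j)\mu_j\le0$ with probability at least $1/4$. The average excess risk is at least $B^2/(16k)\ge Q_0/80$.

**Case 2 (noisy labels).** Assume $Q>Q_0$. Since $Q^2\le Q_2^2=\nu^2Q_0$, we have $Q<\nu^2$. Set
$$\epsilon=\frac{\min\{B^2,Q\}}{40},\qquad\alpha=\frac{\sqrt\epsilon}\nu<1,\qquad k=\lceil B^2/\epsilon\rceil.$$
Then $k\le2B^2/\epsilon$. Also $k\le41\rho Mh$, because $\epsilon\ge Q_0/40$.

Draw $t$ uniformly from $[-\alpha,\alpha]^k$. Let $y=\nu Y/2$, where $Y\in\{\pm1\}$ has conditional mean $t_S$. Then $\mu_j=\nu t_j/2$ and $\|f^\circ\|_{\mathcal H}^2\le k\epsilon/2\le B^2$, so Assumption 1 holds.

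Let $\hat a_j$ be $2\hat f(e_j)/(\nu\alpha)$ clipped to $[-1,1]$. Then
$$L(\hat f)-L(f^\circ)\ge\frac\epsilon{8k}\|\hat a-t/\alpha\|^2.\tag{9}$$

Following the fingerprinting method [11], [12], define
$$X_i=\sum_{\text{sessions }(S,Y)\text{ of }i}\frac{1-t_S^2/\alpha^2}{1-t_S^2}\,(Y-t_S)\,e_S.$$
The fraction lies in $[0,1]$. Given $t$, Hoeffding's lemma applied conditionally on each $S$ shows that the $X_i$ satisfy the hypotheses of Lemma 5.

The derivative in $t_j$ of one session's log-likelihood is $\mathbf 1\{S=j\}(Y-t_j)/(1-t_j^2)$. Therefore
$$\mathbb E\Big[\Big\langle\hat a,\sum_iX_i\Big\rangle\,\Big|\,t\Big]=\sum_j\Big(1-\frac{t_j^2}{\alpha^2}\Big)\frac{\partial}{\partial t_j}\mathbb E[\hat a_j\mid t].$$
Average over $t$ and integrate by parts. The boundary terms vanish, so Lemma 5 gives $2\,\mathbb E\langle\hat a,t/\alpha\rangle\le\alpha\Gamma$. Since $\mathbb E\|t/\alpha\|^2=k/3$,
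$$\mathbb E\|\hat a-t/\alpha\|^2\ge k/3-\alpha\Gamma.$$
Finally, $k\ge B^2/\epsilon$ and $\epsilon\le Q/40$ imply
$$\Big(\frac{\alpha\Gamma}k\Big)^2\le\min\Big\{2\Big(\frac\epsilon{Q_1}\Big)^2,\ 16\Big(\frac\epsilon{Q_2}\Big)^2+16\Big(\frac\epsilon{Q_3}\Big)^3\Big\}\le\frac1{36}.$$
By (9), the average excess risk is at least $\epsilon/48$.

In each case, some fixed instance attains at least the average. ∎

**Corollary 2 (Cost of Subsampling Alone).** Let $\rho M\ge1$ and $p\ge41\rho Mh$. Any algorithm that reads only a data-independent subset of at most $\rho M$ clients, including F-SOSA, has worst-case expected excess risk $\Omega(\min\{B^2,B\nu/\sqrt{\rho Mh}\})$ under Assumption 1.

*Proof.* The clients are i.i.d., so such an algorithm can be simulated with $\lfloor\rho M\rfloor$ clients. Apply Theorem 4 to that population with stability level $1$, which imposes no constraint. ∎

To interpret these results, take $B=\nu=1$. Subsampling is optimal when $\rho M\le h/\kappa^2$. It is suboptimal when $\rho M\gg\kappa^2h$ and $\rho\ll1$. In the model of [1], subsampling needs $\rho=\Omega(1)$ to reach the unconstrained rate $M^{-1/2}$. C-SOSA reaches that rate with $\rho=M^{-1/4}$, and no algorithm reaches it with $\rho$ of smaller order.

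## VI. Conclusions

We replaced the non-vanishing generalization bound for editable one-shot FL by a rate that is minimax optimal in the two-level model of [1]. The algorithm attaining it uses one round and remains exactly editable at every population size.

The upper bound concerns expected squared loss in the lazy regime. It is proved for C-SOSA, which takes $B$ and $\nu$ as inputs and, in corrected mode, collects one upload from every client. Optimality is among bounds that do not depend on the input dimension. The factor $\kappa^{2/3}$ for growing $h$, and the case of requests that depend on released models, remain open.

## References

[1] Y. Tao, W. Yin, H. Xie, Y. Yao, D. Yu, X. Cheng, D. Wang, and F. Dressler, "One-shot federated model editing for device dynamics at the edge," arXiv:2610.35212, 2026.

[2] D. Jhunjhunwala, S. Wang, and G. Joshi, "FedFisher: Leveraging Fisher information for one-shot federated learning," AISTATS, 2024.

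[3] Y. Tao et al., "Communication efficient and provable federated unlearning," Proc. VLDB Endowment, 2024.

[4] Y. Quan, W. Wu, and G. Montana, "Exact federated continual unlearning for ridge heads on frozen foundation models," arXiv:2603.12977, 2026.

[5] E. Ullah, T. Mai, A. Rao, R. Rossi, and R. Arora, "Machine unlearning via algorithmic stability," COLT, 2021.

[6] E. Ullah and R. Arora, "From adaptive query release to machine unlearning," ICML, 2023.

[7] M. Regehr, G. Kamath, and A. Lowy, "Near-optimal machine unlearning utility for smooth strongly convex losses," arXiv:2606.01527, 2026.

[8] R. Arora, R. Bassily, C. Guzmán, M. Menart, and E. Ullah, "Differentially private generalized linear models revisited," NeurIPS, 2022.

[9] B. Lee, C. Park, and J. Ahn, "Optimal differentially private kernel learning with random projection," arXiv:2507.17544, 2025.

[10] D. Levy et al., "Learning with user-level privacy," NeurIPS, 2021.

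[11] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," STOC, 2014.

[12] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

[13] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," ICML, 2014.

[14] P. Jain and A. Thakurta, "(Near) dimension independent risk bounds for differentially private learning," ICML, 2014.

[15] G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, and J. Ullman, "A bias-accuracy-privacy trilemma for statistical estimation," arXiv:2301.13334, 2023.

[16] J. Hartline, E. Hong, A. Mohr, W. Pentney, and E. Rocke, "Characterizing history independent data structures," Algorithmica, 2005.

[17] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," NeurIPS, 2019.

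[18] J. Mourtada and L. Rosasco, "An elementary analysis of ridge regression with random design," Comptes Rendus Mathématique, 2022.

[19] J. Acharya, Z. Sun, and H. Zhang, "Differentially private Assouad, Fano, and Le Cam," ALT, 2021.

## Appendix: Proofs of Auxiliary Lemmas

*Proof of Lemma 1.* Represent $f^\circ$ by $\psi$ with $\mathbb E\|\psi\|^2\le B^2$, and set $\theta_r^\circ=\psi(z_r)/\sqrt m$. Then $\mathbb E\|\theta^\circ\|^2\le B^2$. For fixed $x$, the value $\theta^{\circ\top}\phi(x)$ is an average of $m$ i.i.d. variables with mean $f^\circ(x)$ and variance at most $B^2$. This proves the inequality. Expanding the square in $L(\theta^\circ)$ proves the identity, because the cross term has mean zero over $z$. ∎

*Proof of Lemma 2.* Put $\Lambda=\lambda K$ and $e_l=b_l-(F_l+\lambda I)w$. The $e_l$ are centered, with $\mathbb E\|e_l\|^2=V:=\operatorname{Var}(b_1-F_1w)$. The error vector is
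$$u=A^{-1}\sum_{l\le K}e_l,\qquad A=\Lambda I+\sum_{l\le K}F_l.$$
Hence $\lambda\,\mathbb E\|u\|^2\le\lambda KV/\Lambda^2=V/\Lambda$.

Draw one more independent pair $(F,e)=(F_{K+1},e_{K+1})$. Let $A_+=A+F$ and $u_+=A_+^{-1}\sum_{l\le K+1}e_l$. Then $u=u_++A^{-1}(Fu_+-e)$. Since $\Lambda\ge1$ and $F\preceq I$,
$$\|F^{1/2}u\|\le2\|F^{1/2}u_+\|+\|e\|/\Lambda.$$
The vector $u_+$ is symmetric in the $K+1$ pairs. Using $(x-\Lambda)/x^2\le1/(4\Lambda)$ on the eigenvalues of $A_+$, we get
$$\mathbb E\|F^{1/2}u_+\|^2=\frac{\mathbb E\,u_+^\top(A_+-\Lambda I)u_+}{K+1}\le\frac{\mathbb E\|\sum_{l\le K+1}e_l\|^2}{4\Lambda(K+1)}=\frac V{4\Lambda}.$$
As $F$ is independent of $u$, Minkowski's inequality gives $\mathbb E\,u^\top\Sigma u=\mathbb E\|F^{1/2}u\|^2\le4V/\Lambda$. Adding the bound on $\lambda\,\mathbb E\|u\|^2$ proves the lemma. ∎

*Proof of Lemma 3.* The first claim follows from independence. If $\nu=0$ or $\kappa=h$, then $\|\varepsilon\|\le2\nu\le\tau$, and the second claim is immediate.

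Otherwise $\kappa=\log(e/\rho)\ge1$. Changing one vector changes $\|\varepsilon\|$ by at most $2\nu/h$. McDiarmid's inequality gives $\Pr(\|\varepsilon\|>\sqrt v+t)\le e^{-t^2/(2v)}$ for $t\ge0$. Since $\tau\ge\sqrt v+2\sqrt{\kappa v}$,
$$\mathbb E(\|\varepsilon\|-\tau)_+^2\le e^{-2\kappa}\int_0^\infty2te^{-t^2/(2v)}\,dt=2ve^{-2\kappa}\le\rho v.\qquad∎$$

*Proof of Lemma 4.* For real $a$ and $t$,
$$\big|(a+t)_+-(a-t)_+-2t\,\mathbf 1\{a\ge0\}\big|=(|t|-|a|)_+.$$
Assumption 1 gives $|y|\le B+\nu$, so $\|\hat\theta\|\le(B+\nu+2\tau)/\lambda$. Therefore
$$|\Theta_r^\top x|\le T_r:=(B+\nu+2\tau)/\lambda+s|\xi_r^\top x|,$$
where $\xi=0$ in plain mode. For a fixed test input $x$, the variable $T_r$ is independent of $z_r^\top x\sim\mathcal N(0,1)$, and $\mathbb ET_r^3\le Z^3$.

Let $E(x)=f(W,x)-\Theta^\top\phi(x)$. Apply the identity to each pair of neurons and use Cauchy–Schwarz:
$$\mathbb EE^2\le\sum_r\mathbb E\big[T_r^2\,\mathbf 1\{\sigma|z_r^\top x|<T_r\}\big]\le\frac{mZ^3}\sigma=\frac{(\lambda B^2)^2}{Z^2+\lambda B^2}.$$
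Also $\mathbb E(\Theta^\top\phi(x)-y)^2\le Z^2$. The risk thus increases by at most $Z\sqrt{\mathbb EE^2}+\frac12\mathbb EE^2\le2\lambda B^2$. ∎

*Proof of Lemma 5.* The first bound is the sub-Gaussian maximal inequality over the $2^k$ vertices of the cube.

For the second, let $\hat a^{-i}$ be the output without client $i$. Given all the data, draw $\hat a$, and then draw each $\hat a^{-i}$ from a maximal coupling with it. The set $I=\{i:\hat a\ne\hat a^{-i}\}$ satisfies $\Pr(i\in I)\le\rho$.

The conditional law of $\hat a^{-i}$ given the data does not involve client $i$, so $\hat a^{-i}$ is independent of $X_i$. Thus $\mathbb E\langle\hat a^{-i},X_i\rangle=0$, and
$$\mathbb E\Big\langle\hat a,\sum_iX_i\Big\rangle=\underbrace{\mathbb E\sum_{i\in I}\langle\hat a,X_i\rangle}_{T_1}+\underbrace{\mathbb E\sum_{i\in I}\langle-\hat a^{-i},X_i\rangle}_{T_2}.$$
Boundedness gives $T_1+T_2\le4h\rho M$, which suffices when $\kappa=h$.

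Now suppose $\kappa=\log(e/\rho)$. Fix $\beta>0$ and put $\omega=h\beta^2/2+\log(1/\rho)$. Summing over all vertices and all subsets,
$$\mathbb E\exp\sum_{i\in I}\big(\beta\langle\hat a,X_i\rangle-\omega\big)\le\sum_{a\in\{\pm1\}^k}\sum_{I'\subseteq[M]}\prod_{i\in I'}\mathbb Ee^{\beta\langle a,X_i\rangle-\omega}\le2^k(1+\rho)^M.$$
Jensen's inequality and $\mathbb E|I|\le\rho M$ give $\beta T_1\le k+\rho M(1+\omega)$.

Similarly, for each $i$,
$$\mathbb E\exp\Big(\mathbf 1\{i\in I\}\big(\beta\langle-\hat a^{-i},X_i\rangle-\omega\big)\Big)\le1+\mathbb Ee^{\beta\langle-\hat a^{-i},X_i\rangle-\omega}\le1+\rho.$$
Applying Jensen's inequality and summing over $i$ gives $\beta T_2\le\rho M(1+\omega)$. Hence
$$T_1+T_2\le\frac{k+2\kappa\rho M}\beta+h\rho M\beta.$$
Optimizing over $\beta$ gives $2\sqrt{h\rho M(k+2\kappa\rho M)}\le4\sqrt{h\rho M(k+\kappa\rho M)}$. ∎
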